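# Unconditional Quantile Regression for Streams with Drift and Feedback: Sharp Accuracy and Near-Optimal Storage

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Jiang and Yu (2024) proved asymptotic normality of a renewable estimator of the unconditional quantile partial effect for iid data arriving in large batches. We let the law of each observation depend on the entire past, and estimate the effect in the pooled population. We assume a fixed number of covariates with exponential tails, an outcome density with bounded second derivative, a Lipschitz conditional density, and a nondegenerate pooled law whose quantiles of interest lie in a known interval.

For any batch sizes, our one-pass estimator is first-order equivalent to the full-data estimator, uniformly in the quantile level. It has the iid normal limit when the pooled quantile is predictable to within $o(h)$, where $h$ is an undersmoothing bandwidth, and the density there is predictable. The order $o(h)$ is sharp. Under unrestricted feedback, the best possible error at a single level has order $(\log n/n)^{2/5}$, and we find its exact constant. Given the curvature bound, $O(n^{1/5}\log^2n)$ bits suffice to come arbitrarily close to this constant at all these levels and all large times simultaneously. With $S\le n^{1/5}$ bits and a known level and horizon, the optimal error is $S^{-2}$ under general drift, and $(nS)^{-1/3}$ when only the covariates drift under a fixed logit model. These two rates are tight up to logarithmic factors in storage and error.

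**KEYWORDS:** Dependent data; Minimax constant; Renewable estimation; Streaming datasets; Unconditional quantile regression

## 1. Introduction

Unconditional quantile regression (UQR) measures how a shift in the covariates moves a quantile of the marginal distribution of an outcome (Firpo, Fortin, and Lemieux 2009). Its parameter is the unconditional quantile partial effect (UQPE). Sasaki, Ura, and Zhang (2022) allow many controls under approximate sparsity. Kato and Sasaki (2026) obtain the root-$n$ rate under a linear conditional quantile model, which we do not impose. Both work with a stored iid sample.

In a stream, each batch is read once and only summaries are kept. Building on Luo and Song (2020), Jiang and Yu (2024), henceforth JY, gave a renewable UQPE estimator. Their main result, Theorem 4.3, is a normal limit at rate $\sqrt{nh}$, with $h\asymp n^{-c}$ and $1/5<c<1/4$. It covers one prespecified quantile level, iid observations, and batch sizes with $N_1\to\infty$ and $N_j=O(N_1)$. JY point out that their stock market application is not iid.

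Recent online theory covers conditional quantiles (Wei et al. 2026) and regression with dependent data (Shen, Zhang, and Zhou 2026). The target in that work is a fixed coefficient vector. Removing the iid assumption from UQR raises three different difficulties.

First, the target moves. A change in the covariate distribution alone shifts the marginal quantile, and with it the binary response in the logistic regression. Taylor expansions at earlier estimates are then taken at the wrong point.

Second, the density is evaluated at a point that may depend on earlier noise. If covariates respond to past outcomes, the quantile can end up where the density is least well determined. This affects the full-data estimator too.

Finally, an algorithm does not know which part of the old data will matter, so the required storage has to be determined.

Our contributions, under the smoothness, tail and nondegeneracy conditions of Section 4.3, are as follows.

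(i) Theorem 4.1 replaces JY's equality of limit laws by a bound on the distance to the full-data estimator. The bound is uniform in the level and needs no independence, stationarity, mixing, batch size condition or correct logit specification. The theorem also extends JY's normal limit to streams with a predictable pooled quantile and density, and shows that the tolerance for the quantile is sharp.

(ii) Theorem 5.1 gives the exact minimax error, including its constant, whenever feedback is strong enough to change the rate. Given the smoothness constant, a one-pass estimator comes arbitrarily close to it.

(iii) Theorem 6.1 determines, up to logarithms and for a known level and horizon, the best error for a given storage budget under two kinds of drift.

Several ingredients come from earlier work. Mineiro and Howard (2023) use the running average of conditional laws as a target for distribution functions. Wu and Mielniczuk (2002) use a martingale decomposition for kernel estimators. Chen, Fang, and Lin (2022) interpolate distribution functions stored at nodes, and Huggins, Adams, and Broderick (2017) summarize logistic likelihoods by polynomial moments. Kong and Xia (2019) and Yang and Yao (2023) study changing bandwidths in online smoothing.

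The constant in Theorem 5.1, and the prior behind it, come from sup-norm estimation (Korostelev 1993; Donoho 1994; Korostelev and Nussbaum 1999). What we add is that feedback imposes this constant on the UQPE at a *single* level. Unfavorable data-dependent selection also drives the lower bounds of Wang, Lei, and Fienberg (2016). Quan and Lin (2022) bound the memory needed for a whole regression curve. Shrinking windows, and storage bounds in which late data move a quantile, appear in Munro and Paterson (1980) and Guha and McGregor (2009).

Section 2 gives an example and Section 3 defines the target. Section 4 develops the estimator, Sections 5 and 6 treat accuracy and storage, and Section 7 concludes. The Appendix contains the proofs.

## 2. Motivating Example

Let $Y_t$ be a wage and $W_t$ a policy variable, such as a minimum wage. Suppose that $Y_t=m(W_t+\varepsilon_t)$, with $m$ smooth and increasing and with independent standard logistic errors. Then
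$$\mathrm P(Y_t>y\mid W_t=w)=\Lambda\{w-m^{-1}(y)\},\qquad \Lambda(r)=(1+e^{-r})^{-1}.$$
Thus the logit model holds at every threshold and never changes.

The UQPE of $W$ among the first $n$ observations is $m'(z_n)$, where $z_n$ is the pooled $\tau$th quantile of $W+\varepsilon$. If the policy follows an external schedule, $z_n$ moves. We call this *drift*. If the policy is revised in light of past wages, $z_n$ also depends on past errors. We call this *feedback*. We will see that drift costs storage, while feedback also costs accuracy.

## 3. Standard Unconditional Quantile Regression

For a law $P$ of $(X,Y)\in\mathbb R^p\times\mathbb R$, write $Pg$ for the expectation of $g$, and put
$$F(y)=P(Y\le y),\quad f=F',\quad T(y)=P\{X\,\mathrm I(Y>y)\},\quad \Psi(\beta)=P\{X\Lambda(X^\top\beta)\}.$$
The RIF-logit effect $U$ at level $\tau$ is defined by
$$F(q)=\tau,\qquad \Psi(\beta)=T(q),\qquad \delta=\beta\,P\Lambda'(X^\top\beta),\qquad U=\delta/f(q).\tag{3.1}$$
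This is JY's parameter. It equals the UQPE when the logit model holds at $q$, and it remains defined otherwise.

The full-data estimator $\tilde U_n=\tilde\delta/\tilde f_h(\tilde q)$ uses the sample quantile $\tilde q$, the empirical versions of $\beta$ and $\delta$, and
$$\tilde f_h(y)=n^{-1}\sum_{t\le n}K_h(Y_t-y),\qquad K_h=K(\cdot/h)/h.$$

Now let $(X_t,Y_t)$ be adapted to a filtration $(\mathcal F_t)_{t\ge0}$, with conditional law $P_t$ given $\mathcal F_{t-1}$. The *pooled law* is
$$\bar P_n=n^{-1}\sum_{t\le n}P_t.$$
Its versions of the quantities above carry a subscript $n$, and $f_n^*=f_n(q_n)$. Our target is $U_n=U_n(\tau)$, which is JY's target for iid data. The field $\mathcal F_0$ may contain unobserved external information, such as the whole path of a market factor. Statements about a single time $n$ allow the stream to depend on $n$.

## 4. Streaming Datasets Analysis

Fix the dimension $p$, an integer $s\ge2$, and a set of levels $\mathcal T$. Fix nondegenerate compact intervals $I\subset\operatorname{int}I^+$ and an exponent $c$ with
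$$1/(2s+1)\le c<1/(s+1).$$
JY's smoothness corresponds to $s=2$. Epoch $k\ge1$ consists of the times $2^{k-1}\le t<2^k$. All summaries are sums within epochs, so batch boundaries play no role.

### 4.1. Estimate the Quantile and the Density

For epoch $k$, divide $I^+$ into $\lceil k2^{ck}\rceil$ equal cells. Place $s+1$ equally spaced nodes in each cell, including its endpoints. Let $\Pi_k$ be cellwise polynomial interpolation of degree $s$.

At each node $y$, store the epoch's sum of $\mathrm I(Y_t\le y)$. With $k(t)$ the epoch of $t$, define
$$\hat F(y)=\frac1n\sum_{t\le n}\{\Pi_{k(t)}\mathrm I(Y_t\le\cdot)\}(y),\qquad \hat f_h(y)=\int_{I^+}K_h(u-y)\,d\hat F(u).\tag{4.1}$$
Let $\hat q$ be the smallest solution of $\hat F(y)=\tau$.

### 4.2. Estimate the Logistic Coefficient

In the equation $\Psi(\beta)=T(q)$, the left side does not involve the threshold and the right side does not involve the coefficient. We summarize the two sides separately.

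In epoch $k$, let $\check X_t$ be $X_t$ rounded toward zero to the lattice $2^{-k}\mathbb Z^p$ if $\|X_t\|\le k^2$, and let $\check X_t=0$ otherwise. Store the sum of $\check X_t\mathrm I(Y_t>y)$ at each node. Interpolating as in (4.1) gives $\hat T$.

Also store the sums of all monomials in $\check X_t$ of degree at most $k^4+2$. When an estimate is requested, choose for each epoch a nonnegative measure with these moments, supported on the lattice points of norm at most $k^2$. This linear feasibility problem has a solution, because the rounded data provide one. Let $\hat\mu_n$ be the sum of these measures divided by $n$. Define $\hat\beta$ and $\hat\delta$ by
$$\hat\mu_n\{x\Lambda(x^\top\hat\beta)\}=\hat T(\hat q),\qquad \hat\delta=\hat\beta\,\hat\mu_n\Lambda'(x^\top\hat\beta).\tag{4.2}$$
The first equation is the first-order condition of a convex problem.

### 4.3. Estimate the UQPE

The estimator is
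$$\hat U_n=\hat\delta/\hat f_h(\hat q),\tag{4.3}$$
with value zero if any step is undefined. Fix constants $L,M>0$. We use the following conditions.

**C1.** For every $t$, the density of $Y_t$ given $\mathcal F_{t-1}$ has an $L$-Lipschitz $(s-1)$th derivative on $I^+$.

**C2.** For every $t$, the density of $Y_t$ given $X_t$ and $\mathcal F_{t-1}$ is at most $M$ on $I^+$, and has an $M$-Lipschitz $(s-2)$th derivative there.

**C3.** At time $n$:

- (a) $\bar P_ne^{\|X\|/M}\le M$, and the eigenvalues of $\bar P_nXX^\top$ are at least $1/M$;
- (b) $f_n\ge1/M$ on $I^+$, and for all $\tau\in\mathcal T$, $q_n\in I$ and $\beta_n$ exists with $\|\beta_n\|\le M$.

**C4.** The kernel $K$ is twice continuously differentiable and compactly supported, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<s$. We write $\nu_K=\int K^2$.

**Remark 4.1.** For $s=2$, C1 and C2 are uniform versions of JY's density conditions. The exponential moment and the compact support of $K$ are additions to their list. Condition C3 concerns only the pooled law, and may hold on some sample paths and fail on others.

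Let $\Omega_n$ be the event that C3 holds. A statement holds *with overwhelming probability* (w.o.p.) if the probability that $\Omega_n$ occurs and the statement fails is $O(n^{-A})$ for every $A$, uniformly over streams satisfying C1 and C2. In all counterexamples and lower bounds, $p\ge2$, $\mathcal T=\{\tau\}$, and $M$ is a sufficiently large constant.

**Theorem 4.1.** Assume C1, C2 and C4, and let $h\asymp n^{-c}$.

(i) W.o.p.,
$$\sup_{\tau\in\mathcal T}\sqrt{nh}\,\|\hat U_n-\tilde U_n\|\le C(\log n)^{-1/4}.$$
Hence, almost surely, this holds at all large $n$ for which $\Omega_n$ occurs.

(ii) Fix $\tau\in\mathcal T$, let $c>1/(2s+1)$, and suppose that $\mathrm P(\Omega_n)\to1$. Suppose also that, for some $\mathcal F_0$-measurable $q_n^0$ and $f_n^0$,
$$q_n-q_n^0=o_p(h),\qquad f_n^*-f_n^0=o_p(1).\tag{4.4}$$
Then there are scalar variables $\xi_n\xrightarrow{L}\mathrm N(0,1)$ such that
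$$\sqrt{nh}\,(\hat U_n-U_n)=-\nu_K^{1/2}(f_n^*)^{-3/2}\,\delta_n\,\xi_n+o_p(1).\tag{4.5}$$

(iii) For every $\kappa>0$, part (ii) becomes false if its first condition in (4.4) is replaced by $|q_n-q_n^0|\le\kappa h$. It then fails for $\tilde U_n$ as well.

For iid data, (4.5) gives $\mathrm N(0,\nu_Kf(q)^{-3}\delta\delta^\top)$, which is the limit in JY's Theorem 4.3. Condition (4.4) is automatic whenever all $P_t$ are $\mathcal F_0$-measurable, however much they drift. The next result covers stationary dependence, including some long memory.

**Corollary 4.1.** Assume the conditions of Theorem 4.1(ii) other than (4.4). Let $(P_t)$ be stationary, with a mean law $P$ that satisfies C3 and has parameters $q,\beta,\delta,U$. Evaluate $F(q)$, $f(q)$, $T(q)-\Psi(\beta)$ and $P\Lambda'(X^\top\beta)$ with $P_t$ in place of $P$, keeping $q$ and $\beta$ fixed. If these sequences have lag-$l$ autocovariances $O(l^{-a})$ for some $a>1-c$, then
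$$\sqrt{nh}\,(\hat U_n-U)\xrightarrow{L}\mathrm N\{0,\nu_Kf(q)^{-3}\delta\delta^\top\}.$$

### 4.4. Algorithm

**Algorithm 1.**

1. **Input:** $I^+$, $s$ and $c$.
2. For each observation in the current batch, update the node sums and monomial sums of its epoch.
3. Discard the batch.
4. **On request:** choose $\tau$, $K$ and $h$, and evaluate (4.1)–(4.3).

At time $n$ there are $O(n^c\log n)$ node sums of $O(\log n)$ bits each. The monomial sums take a power of $\log n$ bits, with exponent depending on $p$. The total storage is $O(n^c\log^2n)$ bits. The level, bandwidth and horizon need not be known in advance.

## 5. Optimal Accuracy under Feedback

Let $\mathcal D_n$ be the class of streams satisfying C1, C2 and $\mathrm P(\Omega_n)=1$. For a fixed level and $0\le V_n\le|I|$, let $\mathcal D_n(V_n)$ be the subclass in which $|q_n-q_n^0|\le V_n$ for some $\mathcal F_0$-measurable $q_n^0$. Thus $V_n$ bounds how far feedback can move the quantile. The choice $V_n=|I|$ imposes no restriction.

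Put $\gamma=1/(2s+1)$ and $\lambda_n=\log(e+V_nn^\gamma)$. Define
$$A_s=\sup\{\psi(0):\|\psi\|_{L^2(\mathbb R)}\le1,\ \|\psi^{(s)}\|_\infty\le1\},\qquad \rho_n=\frac{A_sL^\gamma}{f_n^*}\Big(\frac{2f_n^*\lambda_n}{n}\Big)^{s\gamma}.$$
Run Algorithm 1 with $c=\gamma$. Let $\hat f^0$ be $\hat f_h(\hat q)$ at the pilot bandwidth $h=n^{-\gamma}$. In (4.3), use the bandwidth $\{2\hat f^0\lambda_n/(L^2n)\}^\gamma$, rounded up to an integer power of $1+\eta$. Consider the coordinatewise bounds
$$|\hat U_{n,j}-U_{n,j}|\le\{(1+\epsilon)|U_{n,j}|+\epsilon\}\rho_n,\qquad j=1,\dots,p.\tag{5.1}$$

**Theorem 5.1.** Assume C1 and C2. For every $\epsilon\in(0,1)$ there are a kernel satisfying C4 and an $\eta>0$ for which the following hold.

(i) Take $V_n=|I|$. With probability at least $1-Cn_0^{-\eta\gamma}$, (5.1) holds for all $\tau\in\mathcal T$ and all $n\ge n_0$ at which $\Omega_n$ occurs. The constant $C$ does not depend on the stream.

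(ii) At a fixed level, $\hat U_n-U_n=O_p(\rho_n)$ uniformly over $\mathcal D_n(V_n)$. If $\lambda_n\to\infty$, then (5.1) holds with probability tending to one, uniformly over this class.

(iii) If $\lambda_n\to\infty$, every estimator $\check U_n$, even one that stores all the data, satisfies
$$\liminf_{n\to\infty}\ \sup_{\mathcal D_n(V_n)}\mathrm P\{|\check U_{n,2}-U_{n,2}|\ge(1-\epsilon)|U_{n,2}|\rho_n\}\ge\tfrac12.$$
This bound holds within the model of Section 2, with a known feedback rule and with $U_{n,2}$ bounded away from zero.

**Remark 5.1.** Let $s=2$. The iid rate $n^{-2/5}$ is attainable over $\mathcal D_n(V_n)$ if and only if $V_n=O(n^{-1/5})$. In part (i), replacing $U_{n,j}$ and $f_n^*$ on the right of (5.1) by their estimates, and $\epsilon$ by $2\epsilon$, gives an asymptotic confidence band over levels and times. Its width has order $(\log n/n)^{2/5}$. This is of smaller order than the pointwise intervals from JY's theorem, although it requires the bound $L$.

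## 6. Optimal Storage under Drift

An *$S$-bit estimator* reads the stream once and has at most $2^S$ states between observations. It may know $n$, $\tau$ and the current time, and may use unlimited computation and independent randomness.

Let $\mathcal L_n\subset\mathcal D_n$ consist of the streams in which every $P_t$ satisfies C3(a) and
$$\mathrm P(Y_t>y\mid X_t,\mathcal F_{t-1})=\Lambda\{X_t^\top\beta(y)\},\qquad y\in I^+,$$
for one nonrandom function with $\|\beta(y)\|\le M$. In this class the conditional model on $I^+$ is fixed, and the covariates may drift.

**Theorem 6.1.** Fix $\tau$, let $n$ be large, and let $1\le S\le n^\gamma$ be an integer. Put
$$r=S^{-s}\ \text{ for }\mathcal D_n,\qquad r=(nS)^{-s/(2s+2)}\ \text{ for }\mathcal L_n.$$
There are constants $C,c_0>0$ such that, for each of the two classes:

(i) Some estimator with $S\log^Cn$ bits has error at most $Cr\log^5n$ w.o.p., uniformly over the class.

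(ii) Every $S$-bit estimator has error at least $c_0r$ with probability at least $1/3$ on some stream in the class. That stream has independent observations and one change point.

**Remark 6.1.** Let $s=2$. With polylogarithmic storage, the optimal rate under covariate drift is $n^{-1/3}$ up to logarithms. The rate in JY's theorem is faster than $n^{-3/8}$, so no estimator with at most $n^{1/8}$ bits can have it uniformly over $\mathcal L_n$. The storage used in Theorem 5.1 is necessary up to logarithms, even when only the covariates drift.

## 7. Discussion

Dependence and drift do not by themselves invalidate JY's normal limit for the pooled effect. Drift raises the storage needed to reach it. Feedback can destroy it as soon as it moves the pooled quantile by a fraction of a bandwidth.

Our storage grows with $n$, whereas JY keep a fixed number of real summaries. Their estimator is therefore more economical for iid data and one prespecified level. Our covariate summary grows quickly with $p$, and the sharp constant requires knowledge of $L$. The results are asymptotic, and we have not studied finite-sample performance.

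## Appendix: Proofs

Constants $C,c_0>0$ do not depend on $n$, $S$ or the stream, and $n$ is large. Fix a compact interval $I'$ with $I\subset\operatorname{int}I'$ and $I'\subset\operatorname{int}I^+$. By C1 and C2, $f_n'$ is uniformly bounded on $I^+$.

Let $b_k$ be the cell length in epoch $k$, and put $\bar b=(n^{-1}\sum_{t\le n}b_{k(t)}^{s+1})^{1/(s+1)}$. Since $c(s+1)<1$, we have $\bar b\le Cn^{-c}/\log n$. Lemmas A.1–A.3 apply to any deterministic cells and bandwidth with
$$\min_{t\le n}b_{k(t)}\ge1/n,\qquad \bar b\le Ch/\log n,\qquad h\le1/\log n,\qquad nh^3\ge\log^3n.\tag{A.1}$$

We use Freedman's (1975) inequality in the following form. If a martingale $Z$ starts at zero, has jumps bounded by $a$, and has predictable variation $\langle Z\rangle$, then
$$\mathrm P\{\exists n:\ |Z_n|\ge\sqrt{2vx}+ax,\ \langle Z\rangle_n\le v\}\le2e^{-x}.\tag{A.2}$$

### A.1. Four Lemmas

**Lemma A.1.** Let $e_n=n^{-1/2}\log^5n+\bar b^s$. W.o.p., uniformly over $\mathcal T$,
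$$|\hat q-q_n|+|\tilde q-q_n|+\|\hat\delta-\delta_n\|+\|\tilde\delta-\delta_n\|\le Ce_n.$$

*Proof.* Consider the sample averages of the following functions:

- $\mathrm I(Y>y)$ and $X\mathrm I(Y>y)$, and their interpolants, for $y\in I^+$;
- the entries of $X^{\otimes j}\Lambda^{(l)}(X^\top\beta)$, for $0\le j\le2$, $l\in\{0,1\}$ and $\|\beta\|\le M+1$.

The compensator of an average is the average of the conditional means of its terms.

*Rounding.* For adapted events $A_t$, stopping just before the sum of conditional probabilities exceeds $a$ gives
$$\mathrm P\Big\{\bigcup_tA_t,\ \sum_t\mathrm P(A_t\mid\mathcal F_{t-1})\le a\Big\}\le a.$$
By C3(a), it follows that w.o.p. all $\|X_t\|\le\frac14\log^2n$. On $\Omega_n$, larger values contribute $O(1/n)$ to each compensator. If $t>\sqrt n$ and $\|X_t\|\le\frac14\log^2n$, then $\|X_t-\check X_t\|\le C/t$. Replacing $X_t$ by $\check X_t$ therefore changes each average and each compensator by at most $Cn^{-1/2}\log^4n$.

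*Fluctuations.* After this replacement, the terms are bounded by $C\log^4n$. By Azuma's inequality, each average is within $n^{-1/2}\log^5n$ of its compensator, except with probability $2e^{-c_0\log^2n}$. Take a union bound over nets of mesh $n^{-2}$ in $y$ and $\beta$. The bound extends off the nets by Lipschitz continuity for the continuous functions. For the indicators it extends by monotonicity and C2, after splitting each coordinate of $\check X_t$ into its positive and negative parts.

*Interpolation.* By C2, interpolating the conditional survival function of $Y_t$ given $X_t$ and $\mathcal F_{t-1}$ has error at most $Cb_{k(t)}^s$. By Hölder's inequality, the compensators change by at most $Cn^{-1}\sum_tb_{k(t)}^sP_t(1+\|X\|)\le C\bar b^s$.

*Moments.* The functions $\Lambda$ and $\Lambda'$ are bounded and analytic on $|\operatorname{Im}z|\le1$. Bernstein's approximation theorem gives polynomials of degree $d$ within $CRe^{-d/(2R)}$ of them on $[-R,R]$, for $R\ge1$. Take $R=(M+1)k^2$ and $d=k^4$. For functions of the second kind, replacing the rounded data of epoch $k$ by a measure with the same stored moments changes the sum by at most $C2^kk^6e^{-c_0k^2}$. These errors are summable, so the average changes by $O(1/n)$.

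*Inversion.* The estimators of $F_n$, $T_n$, $\Psi_n$ and $\bar P_n\Lambda'(X^\top\beta)$ are thus uniformly within $Ce_n$ of their targets. Since $\hat F$ is continuous and $f_n\ge1/M$, the estimate $\hat q$ exists and $|\hat q-q_n|\le Ce_n$. Since $T_n$ is Lipschitz, $\|\hat T(\hat q)-T_n(q_n)\|\le Ce_n$.

For unit $v$ and $\|\beta\|\le M+1$, C3(a) gives
$$v^\top\nabla\Psi_n(\beta)v\ge\Lambda'(A)\,\bar P_n\{(v^\top X)^2\mathrm I(|X^\top\beta|\le A)\}\ge\Lambda'(A)(1/M-C/A).$$
This is a positive constant for a large fixed $A$. On a sphere of radius $C'e_n$ about $\beta_n$, the convex objective behind (4.2) therefore has positive outward derivative. A solution exists, and every solution lies inside that sphere. The bound for $\hat\delta$ follows. The same argument applies to the full-data estimators. ∎

Define $B_K=\sup\{|\int K\psi-\psi(0)|:\|\psi^{(s)}\|_\infty\le1\}$, which is finite under C4. Write $\hat f_h(y)=n^{-1}\sum_t\phi_t(y)$ according to (4.1), and let
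$$Z_n(y)=\sum_{t\le n}\{\phi_t(y)-P_t\phi_t(y)\}.$$
For fixed $h$ and $y$, this is a martingale in $n$.

**Lemma A.2.** Uniformly over $y\in I'$, the jumps of $Z(y)$ and $hZ'(y)$ are at most $C/h$, and
$$|\hat f_h(y)-f_n(y)-Z_n(y)/n|\le\{B_KL+o(1)\}h^s,$$
$$\langle Z(y)\rangle_n=\frac nh\{\nu_Kf_n(y)+o(1)\},\qquad \langle hZ'(y)\rangle_n\le\frac{Cn}h.$$
The $o(1)$ terms have deterministic bounds. Moreover, w.o.p.,
$$\sup_{I'}|\hat f_h-\tilde f_h|\le C(nh)^{-1/2}(\log n)^{-1/4}+C\bar b^s,\qquad \sup_{I'}|\tilde f_h'|\le C.$$

*Proof.* Integration by parts gives $\phi_t(y)=K_h(Y_t-y)+r_t(y)$, where, with $k=k(t)$,
$$r_t(y)=-\int(K_h)'(u-y)\big[\{\Pi_k\mathrm I(Y_t\le\cdot)\}(u)-\mathrm I(Y_t\le u)\big]du.$$
The bracket is bounded, and it vanishes on cells that do not contain $Y_t$. Hence
$$|r_t|+h|r_t'|\le Ch^{-1}\min(1,b_k/h)\,\mathrm I\{Y_t\in I^+,\ |Y_t-y|\le C(h+b_k)\}.$$
Since the density is bounded,
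$$\sum_tP_t\{r_t^2+(hr_t')^2\}\le Cn\bar b^2/h^3\le Cn/(h\log^2n).$$
By C1, interpolating the distribution function under $P_t$ has error at most $Cb_k^{s+1}$. Thus $|n^{-1}\sum_tP_tr_t|\le C\bar b^{s+1}/h$, which is both $O(\bar b^s)$ and $o(h^s)$.

The kernel terms have bounded conditional means, whose average is within $B_KLh^s$ of $f_n(y)$. Their conditional second moments sum to $(n/h)\{\nu_Kf_n(y)+O(h)\}$, and those of their derivatives sum to $O(n/h^3)$. These facts and the Cauchy–Schwarz inequality give the first assertions.

For the last two, apply (A.2) with $x=\log^{3/2}n$ to the centered $r_t$ and to the centered kernel derivatives, on a net of mesh $n^{-2}$. Extend off the net by Lipschitz continuity. The compensator of $\tilde f_h'$ is bounded because $f_n'$ is bounded. ∎

**Lemma A.3.** Fix $\eta\in(0,1)$. Let $N$ be large, let $1\le x\le\log^2N$, and let $J\subset I'$ be an $\mathcal F_0$-measurable interval of length at most $w$. Outside an event of probability $C_\eta(1+w/h)e^{-x}$,
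$$|Z_n(y)|\le\big[2x\{\nu_Kf_n(y)+C\eta\}\,n/h\big]^{1/2}\quad\text{for all }y\in J,\ N\le n\le(1+\eta)N.$$
Here $C$ does not depend on $\eta$.

*Proof.* Condition on $\mathcal F_0$ and place a grid of spacing at most $\eta h$ on $J$. At each grid point apply (A.2) with $v=i\eta N/h$, for all integers $1\le i\le C/\eta$. For each $n$, Lemma A.2 shows that one of these values lies between $\langle Z(y)\rangle_n$ and $(n/h)\{\nu_Kf_n(y)+2\eta\}$. The jump term $Cx/h$ is at most $\eta\sqrt{xN/h}$. This proves the bound on the grid.

Now halve the spacing repeatedly. At step $i\ge1$, the difference of $Z$ at neighboring points has jumps at most $C\eta2^{-i}/h$ and predictable variation at most $C\eta^24^{-i}N/h$. Apply (A.2) with $x+i$ in place of $x$. The total failure probability is at most $C_\eta(1+w/h)\sum_i2^ie^{-x-i}$. The increments along any chain sum to at most $C\eta\sqrt{xN/h}$. Continuity of $Z_n$ and the bound on $f_n'$ complete the proof. ∎

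The last lemma is a form of the optimal recovery duality used by Donoho (1994).

**Lemma A.4.** For every $\eta>0$ there is a kernel satisfying C4 with $B_K+\|K\|_2\le A_s+\eta$. There is also an even, compactly supported $\psi$ with
$$\textstyle\int\psi=0,\qquad\|\psi\|_2\le1,\qquad\|\psi^{(s)}\|_\infty\le1,\qquad\psi(0)\ge A_s-\eta.$$

*Proof.* For $R\ge1$, let $A(R)\ge A_s$ be the supremum defining $A_s$, taken over functions on $[-R,R]$. Taylor's formula on unit intervals bounds all derivatives of order less than $s$ of such functions, uniformly in $R$.

Take a nearly extremal function and symmetrize it. Multiply it by $\chi(\cdot/R)$, where $\chi$ is smooth, even and supported in $(-1,1)$, with $0\le\chi\le1=\chi(0)$. The $s$th derivative of the product is at most $1+C/R$, and its integral is at most $\sqrt{2R}$ in absolute value. Subtract a smooth even bump of width $R^2$ with the same integral. This changes both norms and the value at zero by $O(R^{-1/2})$. After normalization we have an admissible $\psi$ with $\int\psi=0$ and $\psi(0)\ge A(R)-o(1)$. This proves the second claim and shows that $A(R)\to A_s$.

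Next consider the functional $(\psi,\psi^{(s)})\mapsto\psi(0)$ on a subspace of $L^2[-R,R]\times L^\infty[-R,R]$ with the maximum norm. Its norm is $A(R)$. By the Hahn–Banach theorem,
$$\psi(0)=\textstyle\int K_0\psi+\ell(\psi^{(s)}),\qquad \|K_0\|_2+\|\ell\|=A(R).$$
Thus $B_{K_0}+\|K_0\|_2\le A(R)$, and $K_0$ has the moments required in C4. Convolve $K_0$ with a smooth, compactly supported kernel of order $s$ and width $\sigma$. The bias constant increases by $O(\sigma^s)$, and the $L^2$ norm converges to $\|K_0\|_2$ as $\sigma\to0$. ∎

### A.2. Streams for the Lower Bounds

An affine change of $Y$ changes $L$ and $M$ but preserves $\rho_n$ up to a factor $1+o(1)$ when $\lambda_n\to\infty$. We may therefore assume that $I^+\subset(0,1)$ and $\tau\in\operatorname{int}I$. Take $X=(1,W)^\top$, adding independent uniform coordinates if $p>2$.

Let $H(z)=\frac12\int_{-1}^1\Lambda(z-w)\,dw$. For a distribution function $G$ on $(0,1)$ and $|a|\le1$, define the law $P_{G,a}$ by
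$$W\sim\tfrac12(1+aw)\,dw\ \text{ on }[-1,1],\qquad \mathrm P(Y\le y\mid W=w)=\Lambda\{H^{-1}(G(y))-w\}.$$
This is the model of Section 2, and it is affine in the *tilt* $a$. The distribution function of $Y$ is $G-aD(G)$, where
$$D(v)=-\tfrac12\int_{-1}^1w\,\Lambda\{H^{-1}(v)-w\}\,dw>0.$$
The conditional density is $G'(y)\,\omega(w,G(y))$, where $\omega$ is smooth and positive. At a quantile $q$, the second coordinate of the effect is $u(G(q))/G'(q)$, where $u=H'\circ H^{-1}$.

Take $\psi$ from Lemma A.4, supported in $[-R,R]$. For a width $g$ and signs $\theta\in\{-1,1\}^m$, put
$$y_j=\tau+2Rgj,\qquad\alpha=(1-\eta)Lg^s,\qquad G_\theta'(y)=1+\alpha\sum_{j=1}^m\theta_j\psi\{(y-y_j)/g\}.$$
Since $\psi$ is even and has integral zero, $G_\theta(y)=y$ at the center and endpoints of each interval $[y_j-Rg,y_j+Rg]$. On that interval the law depends on $\theta$ only through $\theta_j$.

The $s$th derivative of the density of $Y$ is at most $(1-\eta)L+C|a|$ in absolute value on $I^+$. Hence C1–C3 hold whenever $|a|$ and $mg$ are below a small constant. The bound $M$ can be chosen independently of $\eta$ and $\psi$.

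Put $a_j=(y_j-\tau)/D(y_j)=O(mg)$. To *steer to $j$*, use tilt zero for the first $n-n'$ observations and tilt $na_j/n'$ for the last $n'$. The pooled law is then $P_{G_\theta,a_j}$, so
$$q_n=y_j,\qquad U_{n,2}=\frac{u(y_j)}{1+\theta_j\alpha\psi(0)}.\tag{A.3}$$

### A.3. Proofs of Theorem 4.1 and Corollary 4.1

(i) Lemmas A.1–A.3, with $x=\log^2n$, show that both density estimates exceed $1/(2M)$ w.o.p. Also,
$$|\hat f_h(\hat q)-\tilde f_h(\tilde q)|\le\sup_{I'}|\hat f_h-\tilde f_h|+C|\hat q-\tilde q|.$$
Since $c\ge1/(2s+1)$, we have $\sqrt{nh}\,e_n=O(\log^{-s}n)$. Lemmas A.1 and A.2 now give the bound. The almost sure statement follows from the Borel–Cantelli lemma.

(ii) Here $\sqrt{nh}\,h^s\to0$, so the lemmas give
$$\sqrt{nh}\,(\hat U_n-U_n)=-\frac{\delta_n}{f_n^*\hat f_h(\hat q)}\sqrt{h/n}\,Z_n(\hat q)+o_p(1),\tag{A.4}$$
and $\hat f_h(\hat q)-f_n^*=o_p(1)$. By projection we may assume that $q_n^0\in I$ and $f_n^0\in[1/M,M]$. Lemma A.2 gives
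$$\mathrm E\sup_{|y-q_n^0|\le\eta h}|Z_n(y)-Z_n(q_n^0)|\le\mathrm E\int_{q_n^0-\eta h}^{q_n^0+\eta h}|Z_n'|\le C\eta\sqrt{n/h}.$$
Since $\hat q-q_n^0=o_p(h)$, we may replace $Z_n(\hat q)$ by $Z_n(q_n^0)$ in (A.4).

The variable $\xi_n=Z_n(q_n^0)/(\nu_Kf_n^0n/h)^{1/2}$ is a martingale sum. Its jumps are $O\{(nh)^{-1/2}\}$, and its predictable variation tends to one in probability. These two properties give $\xi_n\xrightarrow{L}\mathrm N(0,1)$ (Hall and Heyde 1980, Corollary 3.1).

(iii) Take $G(y)=y$ and $n'=\lceil n\sqrt h\rceil$. Observe $n-n'$ values with tilt zero. Then steer the quantile to whichever of $\tau$ and $\tau+\kappa h$ has the larger value of $Z_{n-n'}$. The required tilt is $O(\sqrt h)$, and $f_n^*\to1$.

At both points, the last $n'$ observations change $Z$ by $o_p(\sqrt{n/h})$. The two standardized values converge jointly to standard normals with correlation $\nu_K^{-1}\int K(v)K(v-\kappa)\,dv<1$. The argument in (ii) gives (4.5), but $\xi_n$ now converges to their maximum, which has positive mean. Since $\delta_{n,2}$ is bounded away from zero, the conclusion of (ii) fails. Part (i) transfers the failure to $\tilde U_n$. ∎

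For the corollary, the averages of the listed sequences have variance $O(n^{-\min(a,1)}\log n)=o\{(nh)^{-1}\}$. The inversion step of Lemma A.1 and the bound on $f_n'$ show that $q_n-q$, $f_n^*-f(q)$ and $\delta_n-\delta$ are $o_p\{(nh)^{-1/2}\}$. This is $o_p(h)$ because $c<1/3$. Theorem 4.1(ii) applies, and $U_n$ may be replaced by $U$. ∎

### A.4. Proof of Theorem 5.1

*Upper bounds.* First choose $K$ by Lemma A.4 with $B_K+\|K\|_2\le(1+\epsilon/4)A_s$. Put $h_*=\{2f_n^*\lambda_n/(L^2n)\}^\gamma$, so that
$$\{2f_n^*\lambda_n/(nh_*)\}^{1/2}=Lh_*^s=f_n^*\rho_n/A_s.$$
By Lemmas A.1–A.3, the pilot estimate is uniformly consistent w.o.p. The selected bandwidth then satisfies $|h/h_*-1|\le2\eta$. For $n$ fixed, it belongs to a deterministic set of $O_\eta(1)$ values, each satisfying (A.1). When $V_n=|I|$, one such set serves all $n\in[N,(1+\eta)N]$.

Apply Lemma A.3 to each of these bandwidths with $x=(1+\eta)\lambda_N$. If $\hat q\in J$, then
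$$|\hat f_h(\hat q)-f_n^*|\le(1+C\eta)(B_K+\|K\|_2)Lh_*^s+Ce_n.$$
Here $e_n=o(\rho_n)$. For small $\eta$, (5.1) follows from the identity
$$\hat U_n-U_n=\frac{\hat\delta-\delta_n-U_n\{\hat f_h(\hat q)-f_n^*\}}{\hat f_h(\hat q)}.$$

For (i), take $J=I'$ and $N=n_0(1+\eta)^i$, $i\ge0$. The failure probability for each $N$ is $O(N^{-\eta\gamma})$. Sum over $i$, and add the w.o.p. exceptions over $n\ge n_0$.

For (ii), take $N=n$ and $J=\{y\in I':|y-q_n^0|\le V_n+n^{-\gamma}\}$. This interval contains $\hat q$ w.o.p., and $1+|J|/h\le Ce^{\lambda_n}$. The failure probability is $O(e^{-\eta\lambda_n})$. Taking $x$ to be a large constant multiple of $\lambda_n$ gives the $O_p$ statement.

*Lower bound.* Write $\lambda=\lambda_n$. In Section A.2, take a new small $\eta$ and
$$g=\{2\lambda/(L^2n)\}^\gamma,\qquad m=\lfloor\min(V_n,\lambda^{-3})/(2Rg)\rfloor.$$
Then $\log m\ge\lambda-O(\log\lambda)$. Give $\theta$ the uniform prior.

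The first phase has tilt zero. Its length is an independent Poisson variable with mean $\bar n=(1-2\lambda^{-2})n$, truncated at $\lfloor(1-\lambda^{-2})n\rfloor$. With probability tending to one, there is no truncation and at most $3n/\lambda^2$ observations remain.

Let $\ell_j$ be the first-phase log likelihood ratio of $\theta_j=1$ against $\theta_j=-1$. It does not depend on the other signs. The feedback rule steers to the index $j^*$ that minimizes $|\ell_j|$. The tilt is $O(1/\lambda)$, so for every $\theta$ the stream lies in $\mathcal D_n(V_n)$, with $q_n^0=\tau$.

We claim that $|\ell_{j^*}|\le1/\lambda$ with probability tending to one. It suffices to treat the untruncated Poisson sample, for which the $\ell_j$ are independent given $\theta$. Let $p_\pm$ be the two joint densities restricted to the $j$th interval. They have equal mass, and
$$d:=\log(p_+/p_-)=2\alpha\psi\{(y-y_j)/g\}+O(\alpha g+\alpha^2).$$
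Let $Q$ be the Poisson law with intensity $\bar n\sqrt{p_+p_-}$. The two actual laws have densities $\exp(\pm\ell_j/2-\Delta)$ with respect to $Q$, where, uniformly in $j$,
$$\Delta=\frac{\bar n}2\int(\sqrt{p_+}-\sqrt{p_-})^2=\{1+o(1)\}\frac{n\alpha^2g\|\psi\|_2^2}{2}\le(1-\eta)\lambda.$$

Under $Q$, $\ell_j$ is compound Poisson, with jumps $O(\alpha)$ and variance of order $\lambda$. Its mean is $O(\alpha\lambda)$, because $\int2\sinh(d/2)\sqrt{p_+p_-}=0$. By the Berry–Esseen theorem and infinite divisibility, its distribution function is within $O(\alpha)$ of the corresponding normal one. Since $\alpha$ is polynomially small and $\lambda=O(\log n)$,
$$Q(|\ell_j|\le1/\lambda)\ge c_0\lambda^{-3/2}.$$
Under either sign, this event therefore has probability at least $c_0\lambda^{-3/2}e^{-(1-\eta)\lambda}$, after reducing $c_0$. Multiplied by $m$, this tends to infinity. The claim follows by independence.

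Given the first phase, the signs are independent with log odds $\ell_j$. Reveal all of them except $\theta_{j^*}$. The two possible laws of the remaining observations have squared Hellinger distance at most $Cn\lambda^{-2}\alpha^2g=O(1/\lambda)$. Every guess of $\theta_{j^*}$ thus fails with probability at least $1/2-o(1)$.

Finally, $f_n^*\to1$ and $\rho_n=\{1+o(1)\}A_sLg^s$. By (A.3), half the distance between the two possible effects is
$$\{1+o(1)\}\,|U_{n,2}|\,\alpha\psi(0)\ge\{1+o(1)\}(1-\eta)(1-\eta/A_s)\,|U_{n,2}|\,\rho_n.$$
For small $\eta$, an error below $(1-\epsilon)|U_{n,2}|\rho_n$ would identify $\theta_{j^*}$. Bounding the supremum over streams by the prior average proves (iii). ∎

### A.5. Proof of Theorem 6.1

*Upper bound for $\mathcal D_n$.* Use $\lceil S\log^2n\rceil$ cells in every epoch, and take $h=1/(S\log n)$. Then (A.1) holds. By Lemmas A.1–A.3, the error is w.o.p. at most $C\{h^s+\log n/\sqrt{nh}+e_n\}$. Since $\sqrt{S/n}\le S^{-s}$, this is at most $CS^{-s}\log^5n$.

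*Upper bound for $\mathcal L_n$.* We learn the conditional law from recent data in a shrinking window, and average it over all covariates. Use the rounding and monomial degree of the last epoch throughout, and keep running monomial sums for the whole stream.

Put $g=(nS)^{-1/(2s+2)}$, so that $n^{-1/6}\le Sg\le1$. Let $i^*$ be the first $i\ge1$ with $2^{-i}\le Sg$. For $1\le i\le i^*$, stage $i$ consists of the times in $(t_{i-1},t_i]$, where $t_i=n-\lfloor2^{-i}n\rfloor$. It has a window $J_i$, chosen before it starts, with $J_1=I^+$. Divide $J_i$ into cells of length of order $2^{-i}/S$. Store the stage's own node sums and monomial sums.

Let $T_{[i]}$ and $\Psi_{[i]}$ refer to the average of $P_t$ over stage $i$. The model gives $T_{[i]}(y)=\Psi_{[i]}\{\beta(y)\}$. Hence
$$F_t(y)=\Gamma_t\{T_{[i]}(y)\},\qquad \Gamma_t(v)=1-\bar P_t\Lambda\{X^\top\Psi_{[i]}^{-1}(v)\}.$$
Define $\hat\Gamma_t$ in the same way from measures with the stored moments. Let $\hat F_t$ interpolate the values $\hat\Gamma_t\{\hat T_{[i]}(y)\}$ at the nodes.

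Put $\epsilon_i=(2^{-i}n)^{-1/2}\log^5n$, which is at most $2^{-i}$. Apply the proof of Lemma A.1 to the stage, conditionally on its past, and to the first $t\ge t_i$ observations. It gives the following facts w.o.p.

- The node errors of $\hat T_{[i]}$ are $O(\epsilon_i)$.
- On $\|\beta\|\le M+1$, the maps $\Psi_{[i]}$ and $\beta\mapsto\bar P_t\Lambda(X^\top\beta)$ are estimated within $O(\epsilon_i)$, together with their first derivatives.

Their second derivatives are bounded, and $\nabla\Psi_{[i]}$ is uniformly positive definite there. By inversion, $\hat\Gamma_t-\Gamma_t$ and its gradient are $O(\epsilon_i)$ within a fixed distance of $T_{[i]}(I^+)$, and $\nabla\Gamma_t$ is bounded and Lipschitz there.

At time $t_i$, let $\hat q_i$ minimize $|\hat F_{t_i}-\tau|$ over $J_i$. Set
$$J_{i+1}=\{y\in I^+:|y-\hat q_i|\le2^{-i}\log n\},$$
with $\hat q_i$ stored to precision $1/n$. Since $|F_{t_i}-F_n|\le2^{-i}$, we have $|\hat F_{t_i}-F_n|\le C2^{-i}$ on $J_i$. If $q_n\in J_i$, it follows that $|\hat q_i-q_n|\le C2^{-i}$, and so $q_n\in J_{i+1}$. By induction, every window contains $q_n$ w.o.p.

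At time $n$, form $\hat F_n$ from stage $i^*$, and write $\epsilon_*=\epsilon_{i^*}$. Its cells have length of order $g$. Between two nodes of one cell, the increment of $T_{[i^*]}$ is $O(g)$. By (A.2) and C2, the estimation error of this increment is $O(\epsilon_*\sqrt g)$ w.o.p. Express the corresponding increments of $\hat F_n$ and $F_n$ as integrals of $\nabla\hat\Gamma_n$ and $\nabla\Gamma_n$ along segments. The gradients differ by $O(\epsilon_*)$, so the increments differ by $O(\epsilon_*\sqrt g)$.

Interpolation preserves constants. Together with C1, this gives, on each cell of $J_{i^*}$,
$$|\hat F_n-F_n|\le C(g^{s+1}+\epsilon_*),\qquad|\hat F_n'-f_n|\le C(g^s+\epsilon_*/\sqrt g).$$
Let $\hat q$ minimize $|\hat F_n-\tau|$ over $J_{i^*}$. Obtain $\hat\beta$ by applying $\hat\Psi_{[i^*]}^{-1}$ to the interpolant of $\hat T_{[i^*]}$ at $\hat q$. Both have error $O(g^s+\epsilon_*)$. Report $\hat\beta\,\hat\mu_n\Lambda'(x^\top\hat\beta)/\hat F_n'(\hat q)$, using either one-sided derivative at a cell boundary. Its error is at most
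$$C\{g^s+(nSg^2)^{-1/2}\log^5n\}\le Cg^s\log^5n.$$
Each stage has $O(S\log n)$ cells, which gives the storage bound.

*Lower bound for $\mathcal L_n$.* In Section A.2, fix a small $\eta$ and take
$$m=40S,\qquad g=c_1(nS)^{-1/(2s+2)},\qquad n'=\lceil C_1nmg\rceil.$$
Choose $C_1$ large enough that all steering tilts are admissible. Then choose $c_1$ small. Since $mg\le40c_1$, we have $n'\le n/2$. For every fixed $(\theta,j)$, steering to $j$ gives an independent stream in $\mathcal L_n$ with one change point.

Draw $\theta$ uniformly. Let $\mathcal O$ consist of the algorithm's randomness, its state at time $n-n'$, and $n'$ fresh observations from each of $P_{G_\theta,1}$ and $P_{G_\theta,-1}$. The joint law of $(\theta,\mathcal O)$ does not depend on $j$. Every tilted law is a mixture of these two laws. Thus, for any $j$, the final output can be simulated from $\mathcal O$.

Each fresh observation has Kullback–Leibler divergence at most $C\alpha^2mg$ from its version with $G(y)=y$. The signs are independent, so their mutual informations with $\mathcal O$ satisfy
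$$\frac1m\sum_j\mathcal I(\theta_j;\mathcal O)\le\frac{\mathcal I(\theta;\mathcal O)}m\le\frac{S\log2}m+Cn'g^{2s+1}\le\frac{\log2}{40}+Cc_1^{2s+2}\le\frac1{18}.$$
Choose $j$ with $\mathcal I(\theta_j;\mathcal O)\le1/18$. By Pinsker's inequality, any guess of $\theta_j$ succeeds with probability at most $1/2+\sqrt{1/36}=2/3$. By (A.3), the two possible effects differ by a constant multiple of $g^s$. This proves the bound for some $\theta$.

*Lower bound for $\mathcal D_n$.* Take $m=40S$, $g=c_1/S$ and $n'=\lfloor n/2\rfloor$. Draw the first $n-n'$ observations from $P_{G_\theta,0}$. Draw the rest with $G(y)=y$ and tilt $na_j/n'$.

The pooled quantile is again $y_j$. Both parts have the same conditional probability at this threshold, so $\delta_n$ does not depend on $\theta$, and $\delta_{n,2}$ is bounded away from zero. The density $f_n^*$ depends on $\theta$ only through the term $(1-n'/n)\theta_j\alpha\psi(0)$. The two possible effects therefore differ by a constant multiple of $S^{-s}$.

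The last $n'$ observations carry no information about $\theta$. The preceding information bound holds without its second term, and the same argument completes the proof. ∎
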